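# Approximation Schemes for Two-stage Robust Steiner Tree in Planar Graphs and Doubling Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the robust $k$-Steiner tree problem, edges are bought in two stages. After the first stage an adversary names $k$ terminals, and these must be connected using edges whose prices have all risen by a factor $\lambda$. The goal is to minimize the worst-case total cost. There are exponentially many scenarios, and previous algorithms guarantee only constant factors.

We give a polynomial-time approximation scheme for this problem on planar graphs, on graphs of bounded genus, and on metrics of bounded doubling dimension. Both $k$ and $\lambda$ are part of the input. The schemes come from a reduction: on graphs that exclude a fixed apex graph as a minor, and on doubling metrics, one call to an $\alpha$-approximation for ordinary Steiner tree yields an $(\alpha+\epsilon)$-approximation for the robust problem, for any fixed $\epsilon>0$.

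## 1 Introduction

A network often has to be planned before its users are known. The planner can build early at low prices and risk building the wrong links, or wait and pay more. A basic question is how much approximation quality this uncertainty must cost.

**The model.** We are given a connected undirected graph $G=(V,E)$ with positive edge costs $c$, terminals $T\subseteq V$, an integer $2\le k\le |T|$, and an inflation factor $\lambda\ge1$ common to all edges. A *scenario* is a set $S\subseteq T$ with $|S|\le k$. For $F\subseteq E$, let $\mathrm{st}_F(Y)$ be the least cost of edges that connect $Y$ together with $F$. The robust $k$-Steiner tree problem asks for

$$\mathrm{OPT}=\min_{F\subseteq E}\big(c(F)+\lambda D(F)\big),\qquad D(F)=\max_{S\subseteq T,\ |S|\le k}\mathrm{st}_F(S).$$

An algorithm must output the first stage $F$, and must complete it in polynomial time for any given scenario.

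**Structured networks.** Ordinary Steiner tree has a polynomial-time approximation scheme (PTAS) on planar and on low-dimensional inputs. The usual methods face three obstacles in the robust problem. Evaluating a fixed $F$ is already a max-min problem. A random decomposition harms each fixed scenario only slightly, but the adversary can choose the scenario it harms most. Finally, second-stage errors are multiplied by $\lambda$, which is unbounded.

### 1.1 Previous work

Dhamdhere et al. [9] introduced two-stage demand-robust optimization with listed scenarios. Feige et al. [12] introduced the model in which every $k$-set is a scenario. Khandekar, Kortsarz, Mirrokni and Salavatipour [18] gave the first constant factor, $5.34$, for robust $k$-Steiner tree. Gupta, Nagarajan and Ravi [16] improved it to $4.5$. We know of no earlier approximation scheme for the problem in planar graphs or in the Euclidean plane.

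For $\lambda=1$ the optimum is the largest Steiner tree cost of $k$ terminals. Halldórsson et al. [17] approximated this quantity within constant factors. Cevallos, Eisenbrand and Morell [6] gave approximation schemes in doubling metrics for related diversity measures based on sums of distances.

Ordinary Steiner tree has a PTAS in planar graphs [4], graphs of bounded genus [3], and doubling metrics [7, 1]. In general graphs it is APX-hard [2] and has a $(\ln4+\epsilon)$-approximation [5].

### 1.2 Our results

An *apex graph* is one that becomes planar after deleting one vertex. A metric has *doubling dimension* at most $t$ if every ball is covered by $2^t$ balls of half its radius.

**Theorem 1.1** *Fix $\epsilon>0$. Let $\mathcal G$ be either the graphs excluding a fixed apex graph as a minor, or the graphs whose shortest-path metric has doubling dimension at most a fixed constant. Suppose Steiner tree has a polynomial-time $\alpha$-approximation on $\mathcal G$. Then robust $k$-Steiner tree with uniform inflation has a polynomial-time $(\alpha+\epsilon)$-approximation on $\mathcal G$, with $k$ and $\lambda$ part of the input. The reduction is deterministic and calls the $\alpha$-approximation at most once.*

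Graphs of bounded genus exclude the apex graph $K_{3,t}$ for some $t$. With [4, 3, 7] we get the following.

**Theorem 1.2** *Robust $k$-Steiner tree with uniform inflation has a PTAS on planar graphs and on graphs of any fixed genus. It has a randomized PTAS on metrics of any fixed doubling dimension, including finite subsets of a fixed-dimensional Euclidean space.*

Steiner tree is the special case $k=|T|$, $\lambda=1$. So Theorem 1.1 is optimal up to $\epsilon$. Unless P = NP, there is no PTAS in general graphs [2] and no fully polynomial scheme in planar graphs [15]. The exponent of our running time depends on $\epsilon$ and $\mathcal G$, and it is very large.

As in [18], we work at the scale $\mathrm{OPT}/(\lambda k)$ and start from a net of the terminals. Connections far above this scale are handed to the Steiner tree algorithm. We cut the rest into pieces along separators that the solution pays for, so the pieces are independent in *every* scenario. The separators come from bidimensionality theory [8, 13, 14]. The main step shows that, for a suitable choice of pieces, the adversary's budget can be replaced by a single price per terminal. Sets of constant size inside the pieces then certify the cost of all scenarios.

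**Organization.** Section 2 proves two lemmas that hold in all graphs. Section 3 builds the decomposition. Section 4 gives the algorithm and proves Theorem 1.1.

## 2 Two lemmas for arbitrary graphs

Write $d$ for the shortest-path distance, $d_F$ for the distance when the edges of $F$ are free, and $\mathrm{st}=\mathrm{st}_\emptyset$. The first lemma is the packing argument of [18].

**Lemma 2.1** *For all $F\subseteq E$ and $Y\subseteq T$, we have $\mathrm{st}_F(Y)\le D(F)+\frac{2D(F)}{k}\max(0,|Y|-k)$.*

**Proof:** Assume $|Y|>k$. Pick $k$ points of $Y$, each as far as possible in $d_F$ from the earlier ones. Let $r$ be the largest distance from a point of $Y$ to the picked set. The picked points are pairwise at least $r$ apart. Doubling their Steiner tree gives a tour, so $kr\le2D(F)$. Connect the picked points, and attach each other point at cost at most $r$. □

An optimal first stage may have many tiny components. The next lemma gives it a short description. In each graph we fix one shortest path for every pair of vertices.

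**Lemma 2.2** *Let $F$ be an edge set in any graph, with $c(F)\le B$, and let $0<\gamma\le B$. There is a union $F'$ of $O((B/\gamma)^5)$ shortest paths with $c(F')\le c(F)$ such that $d_{F'}(u,v)\le d_F(u,v)+\gamma$ whenever $d_F(u,v)\le B$.*

**Proof:** Make $d_F$-shortest paths unique by an infinitesimal perturbation. Call those of $d_F$-length at most $B$ *routes*. A route has cost at most $2B$, its subpaths are routes, and two routes intersect in at most one subpath. The *$F$-length* of an edge set is the cost of its edges in $F$.

While some route has $F$-length more than $\gamma/2$ outside the routes already chosen, choose it. This gives $q\le2B/\gamma$ routes. If $q=0$, take $F'=\emptyset$. Otherwise remove from each chosen route the edges of the earlier ones. This leaves at most $q^2$ edge-disjoint routes, called *segments*.

Put $\beta=\gamma/(6q^2)$. Cut each segment greedily into at most $4B/\beta+1$ *blocks*, each a single edge or a path of cost at most $\beta$. Scan the blocks of a segment in order. The *deficit* is the $F$-length scanned so far minus the cost of the blocks selected so far. Select a block exactly when doing so keeps the deficit nonnegative.

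The deficit stays in $[0,\beta]$. Indeed, a selected block does not raise it. An unselected block of cost at most $\beta$ leaves it below $\beta$. An unselected longer block is an edge outside $F$ and does not change it.

Let $F'$ join the ends of each selected block by a shortest path. Then $c(F')\le c(F)$, and there are $O(q^2B/\beta)=O((B/\gamma)^5)$ paths. A route meets a segment in consecutive whole blocks and parts of at most two short blocks. The $F$-length of this intersection exceeds the cost of its selected whole blocks by at most $3\beta$. So following the route with $F'$ in place of $F$ costs at most $\gamma/2+3\beta q^2=\gamma$ more. □

A minimal tree connecting $j+1$ given vertices consists of fewer than $2j$ paths between these vertices and branch points. Hence passing from $F$ to $F'$ raises its cost by at most $2\gamma j$, provided these paths have $d_F$-length at most $B$.

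## 3 A decomposition at the scale of one terminal

Assume that $1/\epsilon$ is a sufficiently large integer and that $\alpha\le2$. A *constant* may depend on $\epsilon$ and $\mathcal G$, but $O(\cdot)$ hides only absolute constants.

The algorithm of [18, Section 2] yields an upper bound $U$ on the cost of its solution, with $\mathrm{OPT}\le U=O(\mathrm{OPT})$. It suffices to find a solution of cost $\alpha\,\mathrm{OPT}+O(\epsilon U)$ and then rescale $\epsilon$. Set

$$\tau=\frac{U}{\lambda k},\qquad \delta=\epsilon\tau,\qquad L=\frac{\tau}{\epsilon^2},\qquad I=\frac8{\epsilon^3},\qquad a=\frac{2^I}{\epsilon^5}.$$

Since $\lambda k\delta=\epsilon U$, we can afford an error of $O(\delta)$ per terminal in the second stage. Let $F^*$ be an optimal first stage, and let $D^*=D(F^*)\le k\tau$. Throughout this section we assume $\lambda k\ge a$.

### 3.1 The truncated graph

Let $N$ be a maximal set of terminals with pairwise distances greater than $L$. Lemma 2.1 gives $\mathrm{st}(N)\le\mathrm{OPT}+2\tau|N|$. If $|N|\ge2$, then also $\mathrm{st}(N)\ge|N|L/2$. In all cases we obtain

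$$|N|\le4\epsilon^2\lambda k,\qquad \mathrm{st}(N)\le\mathrm{OPT}+8\epsilon^2U\le2U.\tag{1}$$

Let $\kappa(t)$ be the number of components of $N$ when points at distance at most $t$ are joined. The integral $\int_0^\infty(\kappa(t)-1)\,dt$ is the cost of a minimum spanning tree of $N$, so it is at most $4U$. Hence some $\ell\in\{2L,4L,\dots,2^IL\}$ satisfies $\ell(\kappa(\ell)-1)\le\epsilon^3U$. Fix this $\ell$, call the $\kappa=\kappa(\ell)$ components *groups*, and put $R=\ell/\epsilon^2$. Then

$$R(\kappa-1)\le\epsilon U,\qquad L\le\ell=\epsilon^2R,\qquad R\le a\delta\le\epsilon U.\tag{2}$$

A *connector* is an edge set that connects $N$ once each group is identified to a single vertex. Let $\Gamma$ be the least cost of a connector.

Let $h(v)=\max(0,R-d(v,N))$ and $W=\{v:h(v)>0\}$. The *truncated graph* $H$ has vertex set $W$ plus a new root $\rho$. It has two kinds of edges:

- a *root edge* $v\rho$ of cost $h(v)$ for each $v\in W$;
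- every edge $uv$ of $G$ with $c(uv)<h(u)+h(v)$.

The function $h$ is 1-Lipschitz, so edges of the second kind have both ends in $W$. Every edge of $H$ costs at most $2R$. Every path in $H$ from a terminal to $\rho$ costs at least $R-L\ge R/2$. For $Q\subseteq E(H)$, let $Q^\circ$ be the set of its non-root edges.

The *image* of an edge $uv$ of $G$ is the edge itself if it lies in $H$. Otherwise it consists of the root edges at those of $u,v$ that lie in $W$. Taking the image saves

$$s(uv)=\max\big(0,\ c(uv)-h(u)-h(v)\big).$$

If we send vertices outside $W$ to $\rho$, images preserve connectivity. In particular, distances between vertices of $W$ are no larger in $H$ than in $G$.

### 3.2 Clusters and pieces

We partition $W$ into *clusters*, each with a *center* at distance at most $\delta$ in $G$ from all of its vertices. The *cluster graph* joins two clusters if an edge of $H$ does.

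**Lemma 3.1** *There is a constant integer $w$ for which the following can be computed in polynomial time: a partition of $W$ into clusters, a set $\mathcal X_0$ of clusters with $R|\mathcal X_0|\le\epsilon U$, and a tree decomposition of the cluster graph minus $\mathcal X_0$ with bags of size at most $w$.*

**Proof:** By (1) and (2), it suffices to achieve $|\mathcal X_0|\le|N|/a$.

*Doubling metrics.* As centers, take a maximal subset of $W$ with pairwise distances greater than $\delta$. Assign each vertex to a nearest center. There are at most $C|N|$ clusters, for a constant $C$. Adjacent clusters have centers at distance at most $4R$. So the size of a ball in the cluster graph is bounded by a fixed polynomial in its radius.

Grow a ball around a remaining cluster until its next layer has at most $1/(aC)$ times the size of the ball. Polynomial growth forces this to happen at constant radius. Put the layer into $\mathcal X_0$, make the ball a bag, remove both, and repeat. Join the bags in a path.

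*Apex-minor-free graphs.* Take a shortest-path forest rooted at $N$ that spans $W$. The clusters are its maximal subtrees on which $\lfloor d(v,N)/\delta\rfloor$ is constant, and their top vertices are the centers. Contracting the clusters in $G[W]$ gives a minor of $G$ that contains the cluster graph. In this minor, every node is within $a$ hops of the $|N|$ root clusters.

We use the following consequence of the contraction grid theorem [13]; see [8] for planar graphs. If a graph excludes a fixed apex minor and all its nodes are within $a$ hops of a set $Z$, then its treewidth is at most a constant times $\sqrt{|Z|}$. By [11], a graph of treewidth $t$ can be decomposed in polynomial time with width $O(t\sqrt{\log (t+1)})$.

Now recurse as in [14]. Suppose $z=|Z|$ exceeds a large constant $z_0$. Some bag $X$ with $|X|\le z^{2/3}$ separates the other nodes into two sides, each holding at most $2z/3$ nodes of $Z$. Add $X$ to $\mathcal X_0$. Recurse on each side together with $X$, taking as the new $Z$ the union of $X$ and that side's part of $Z$.

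The two new sizes are at most $3z/4$, and their sum is at most $z+2z^{2/3}$. Put $z_j=(4/3)^jz_0$. By induction, the number of nodes added to $\mathcal X_0$ is at most

$$z\Big(\prod_{j\ge0:\ z_j<z}\big(1+3z_j^{-1/3}\big)-1\Big)=O\big(z\,z_0^{-1/3}\big).$$

This is at most $z/a$ for large $z_0$. Every remaining component lies in a subproblem with $z\le z_0$, so it has a computable decomposition of constant width. □

Give each vertex of $W$ and each edge of $H$ its own new leaf in the decomposition tree. The bag of this leaf consists of the clusters outside $\mathcal X_0$ that contain the vertex, or an end of the edge. Duplicate nodes to make the tree rooted and binary, and call it $\mathcal T$.

For a subtree $P$ of $\mathcal T$, let $\mathrm{int}(P)$ be the union of the clusters outside $\mathcal X_0$ that occur only in bags of $P$. A single node has empty interior. The leaf of an interior vertex, or of an edge incident to one, lies in $P$.

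Obtain $H_P$ from $H$ by identifying all vertices outside $\mathrm{int}(P)$ with $\rho$ and deleting loops. Node-disjoint subtrees have disjoint, non-adjacent interiors, so their graphs $H_P$ share no edge of $H$.

For $F\subseteq E(H)$, let $\sigma_P(F,Y)$ be the least cost of edges that, together with $F$, connect $Y\cap\mathrm{int}(P)$ to $\rho$ in $H_P$. It is monotone and subadditive in $Y$, and each vertex adds at most $R$.

**Lemma 3.2** *If $P_1,P_2,\dots$ are node-disjoint subtrees of $P$, then $\sum_i\sigma_{P_i}(F,Y)\le\sigma_P(F,Y)$. If they are the components left by cutting $t$ edges of $P$, then also*

$$\sigma_P(F,Y)\le\sum_i\sigma_{P_i}(F,Y)+twR+\delta\,|Y\cap\mathrm{int}(P)|.$$

**Proof:** A solution in $H_P$ restricts to edge-disjoint solutions in the graphs $H_{P_i}$. This proves the first claim.

For the second, a cluster interior to $P$ but to no $P_i$ lies in both bags of a cut edge. There are at most $tw$ such clusters. Buy the root edges of their centers and the solutions for all $P_i$. Each vertex of $Y\cap\mathrm{int}(P)$ now reaches $\rho$ or one of these clusters. In the latter case it reaches the center for at most $\delta$ more. □

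A *piece* is a subtree with at most three edges of $\mathcal T$ leaving it. There are polynomially many pieces.

**Lemma 3.3** *(a) Give the nodes of $\mathcal T$ weights in $[0,1]$ with total $\mu$, and let $m\ge3$. There are at most $3\mu/m$ edges whose removal leaves components of weight at most $m$.*

*(b) Given a partition of $\mathcal T$ into pieces and $t$ edges, there is a refinement into pieces that cuts these edges and makes $O(t)$ new cuts.*

*(c) If a family of subtrees has no $q$ node-disjoint members, then at most $q-1$ nodes meet all its members.*

**Proof:** For (a), repeatedly cut off a lowest rooted subtree of weight above $m/3$. Its weight is at most $2m/3+1\le m$.

For (b), consider a piece containing $t'\ge1$ of the edges. Take the smallest subtree containing these edges and those leaving the piece. It has at most $t'+3$ nodes of degree three. Cut the given edges and all edges at these nodes. A resulting part with three or more leaving edges contains such a node, so it is that node alone.

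For (c), take a member whose top node is deepest. Every member meeting it contains that node. Select the node, discard those members, and repeat. □

### 3.3 Returning to the original graph

**Lemma 3.4** *Let $N\subseteq Y\subseteq T$, and let $\mathcal X$ be a set of clusters. Suppose $Q\subseteq E(H)$ joins every vertex of $Y$ to $\rho$ or to a cluster of $\mathcal X$. In polynomial time we can find a* repair: *an edge set of cost at most*

$$\delta|Y|+\epsilon^2\big(R|\mathcal X|+2c(Q)\big)$$

*that connects $Y$ in $G$ together with $Q^\circ$ and any connector.*

**Proof:** Consider the components of $(W,Q^\circ)$ that meet $Y$. If one meets a cluster of $\mathcal X$, join it to the center of that cluster, at cost at most $\delta$. Each other component, with its root edges in $Q$, contains a path from a terminal to $\rho$ and so costs at least $R/2$.

At most $|\mathcal X|+2c(Q)/R$ components now meet $Y$. While two vertices of $Y$ at distance at most $\ell=\epsilon^2R$ lie in different components, join them by a shortest path. At the end, every group is connected and every vertex of $Y$ is joined to $N$. □

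**Lemma 3.5** *(a) Every $Q\subseteq E$ that connects $N$ satisfies $s(Q)\ge\Gamma-2\epsilon U$.*

*(b) One call to the $\alpha$-approximation yields a connector $K$ with $c(K)\le\Gamma+(\alpha-1)\mathrm{OPT}+O(\epsilon U)$.*

**Proof:** (a) Assign each $v\in W$ to the group of a nearest point of $N$, and identify the vertices assigned to each group. In what $Q$ becomes, take a minimal tree spanning the $\kappa$ identified nodes. Its other nodes have degree at least two, so the identified nodes have total degree at most $2(\kappa-1)$.

An edge $uv$ of this tree costs at most $s(uv)+h(u)+h(v)$. For each end $v\in W$ of such an edge, add a shortest path to its nearest point of $N$, of cost $R-h(v)$. The result is a connector of cost at most $s(Q)+2R(\kappa-1)\le s(Q)+2\epsilon U$.

(b) Apply this construction to an $\alpha$-approximate Steiner tree $Q$ on $N$. To bound $s(Q)$, add the root edge of a vertex of $N$ to the image of $Q$, and apply Lemma 3.4 with $Y=N$ and $\mathcal X=\emptyset$. Using an optimal connector gives

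$$\mathrm{st}(N)\le c(Q)-s(Q)+\Gamma+O(\epsilon U).$$

Hence $s(Q)\le\Gamma+(\alpha-1)\mathrm{st}(N)+O(\epsilon U)$, and (1) finishes the proof. □

## 4 An $(\alpha+\epsilon)$-approximation for the robust $k$-Steiner tree problem

We now prove Theorem 1.1. Set $m=wa/\epsilon$, so that

$$wR\le\epsilon m\delta.\tag{3}$$

### 4.1 The algorithm

Suppose first that $\lambda k<am^2$. Apply Lemma 2.2 to $F^*$ with $B=U$ and $\gamma=\delta$. Some union of constantly many shortest paths is then a first stage of total cost at most $\mathrm{OPT}+2\epsilon U$. We enumerate these unions. Since $k$ is bounded, we can enumerate the scenarios and solve each exactly [10].

From now on, $\lambda k\ge am^2$. We compute the objects of Section 3, including the connector $K$.

**Definition 4.1** *A* plan *consists of a price $p\in\{\delta,2\delta,\dots,a\delta\}$, a partition $\Pi$ of $\mathcal T$ into pieces, and for each $P\in\Pi$ a union $F_P$ of at most $M$ shortest paths of $H_P$. Here $M$ is a constant fixed in Lemma 4.3. Every $P\in\Pi$ must satisfy:*

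*(P1) $|N\cap\mathrm{int}(P)|\le m$;*

*(P2) $\sigma_P(F_P,S)\le pm$ for all $S\subseteq T$ with $|S|\le m$.*

*The* profit *in a piece is*

$$\pi_P(F,p)=\max_{S\subseteq T,\ |S|\le m}\big(\sigma_P(F,S\cup N)-p|S|\big)\ge0,$$

*and the* value *of the plan is*

$$\lambda pk+\sum_{P\in\Pi}\big(c(F_P)+wR+\lambda\,\pi_P(F_P,p)\big).$$

**Finding the best plan.** Try every price $p$. For each piece satisfying (P1), enumerate all choices of $F_P$. Checking (P2) and computing the profit takes polynomially many Steiner tree computations with at most $2m+1$ terminals. Thus we find the least contribution of each piece to the value.

Now process $\mathcal T$ from the leaves upward. The best partition of the subtree below a node consists of a piece with that top node and the best partitions of the subtrees hanging below the piece. This finds a plan of minimum value $\mathrm{VAL}$ in polynomial time.

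For this plan, put $\bar F=\bigcup_PF_P$ and $\bar D=pk+\sum_P\pi_P(F_P,p)$. Let $\mathcal X$ be the set of clusters interior to no piece of $\Pi$. Then

$$\mathrm{VAL}=c(\bar F)+\lambda\bar D+wR|\Pi|,\qquad R|\mathcal X|\le wR|\Pi|+\epsilon U.\tag{4}$$

For a scenario $S$, define $E_S\subseteq E(H)$ as follows. In each piece, split $S\cap\mathrm{int}(P)$ arbitrarily into sets of size exactly $m$ and a smaller remainder $S_0$. Given $F_P$, connect each full set optimally to $\rho$ in $H_P$. By (P2), each costs at most $pm$. Do the same for $S_0\cup(N\cap\mathrm{int}(P))$, at cost at most $p|S_0|+\pi_P(F_P,p)$.

Let $E_S$ be the union of these edges. Then $c(E_S)\le\bar D$, and $\bar F\cup E_S$ joins every vertex of $S\cup N$ to $\rho$ or to a cluster of $\mathcal X$.

**First stage.** Buy $\bar F^\circ$ and $K$. If $\lambda>1/\epsilon$, also make the following purchases.

1. Buy $E_\emptyset^\circ$ and the repair for $Q=\bar F\cup E_\emptyset$ and $Y=N$.
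2. Buy a shortest path to $N$ from the center of each cluster of $\mathcal X$.
3. Call a path in $H$ from a terminal to $\rho$ *cheap* if its edges outside $\bar F$ cost at most $L/\epsilon$. By repeated shortest-path computations, find a maximal family of cheap paths that are vertex-disjoint apart from $\rho$. For each, buy its non-root edges and a shortest path from its starting terminal to $N$.

In this case, call the first-stage component containing $N$ the *backbone*.

**Second stage.** Given $S$, buy $E_S^\circ$. If $\lambda\le1/\epsilon$, add the repair for $Q=\bar F\cup E_S$ and $Y=S\cup N$. If $\lambda>1/\epsilon$, join each component of $(W,\bar F^\circ\cup E_S^\circ)$ that meets $S$ to the backbone by a shortest path.

Lemma 3.4 shows that the solution is feasible in both cases.

### 4.2 The analysis

**Lemma 4.2** *If $\mathrm{VAL}=O(U)$, then the algorithm pays at most $\mathrm{VAL}+c(K)+O(\epsilon U)$ in every scenario.*

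**Proof:** Let $\lambda\le1/\epsilon$. Then $|N|\le k$ by (1). By (4), the repair costs at most $2\delta k+O(\epsilon^2U)$, which is $O(\epsilon U)$ after inflation. The other edges cost at most $c(\bar F)+c(K)+\lambda\bar D$.

Let $\lambda>1/\epsilon$. Then $\bar D=O(\epsilon U)$, so purchase 1 costs $O(\epsilon U)$. Purchase 2 costs at most $R|\mathcal X|$.

By (2), $L/\epsilon\le\epsilon R$, so a cheap path contains edges of $\bar F$ of cost at least $R/4$. The family in purchase 3 therefore has at most $4c(\bar F)/R$ paths. Each adds at most $2\epsilon R$, for a total of $O(\epsilon U)$.

The backbone contains all centers of $\mathcal X$ and meets every cheap path. Consider a component that the second stage has to join to it. If the component meets a cluster of $\mathcal X$, joining costs at most $\delta$. Otherwise the component, with its root edges in $\bar F\cup E_S$, contains a path from a terminal to $\rho$ that is not cheap. It then accounts for more than $L/\epsilon$ of $c(E_S)$, while joining costs at most $L$.

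So the second stage costs at most $(1+\epsilon)\bar D+\delta k$ before inflation. Summing and using (4) proves the lemma. □

It remains to show that a good plan exists.

**Lemma 4.3** *For a suitable constant $M$, some plan has value at most $\mathrm{OPT}-\Gamma+O(\epsilon U)$.*

**Proof:** We first move the optimal solution to $H$. If $\lambda\le1/\epsilon$, let $F_1=F^*$. Otherwise obtain $F_1$ by extending $F^*$ as cheaply as possible to connect $N$. By Lemma 2.1, this adds at most $D^*+2\tau|N|=O(\epsilon U)$.

Let $F$ be the image of $F_1$ together with the root edge of one vertex of $N$. Put

$$\xi=\max\big(0,\ \Gamma-2\epsilon U-s(F_1)\big),\qquad D'=D^*+8\delta k-\xi\le2k\tau.$$

Since $\lambda\ge1$, we have $s(F_1)+\lambda\xi\ge\Gamma-2\epsilon U$. Therefore

$$c(F)+\lambda D'\le\mathrm{OPT}-\Gamma+O(\epsilon U).\tag{5}$$

Suppose $k\ge am$. Then Lemma 2.1 gives $\mathrm{st}_{F_1}(S\cup N)\le D^*+8\delta k$ for every scenario $S$. Indeed, if $\lambda\le1/\epsilon$ then $|N|\le4\epsilon k$, and otherwise it suffices to add one vertex of $N$ to $S$. By Lemma 3.5(a), taking the image of the added edges saves at least $\xi$. So for every partition $\Pi$ into pieces and every scenario $S$,

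$$\sum_{P\in\Pi}\sigma_P(F,S\cup N)\le D'\qquad\text{if }k\ge am.\tag{6}$$

Next give weight $1$ to the leaf of each vertex of $N$, and weight $c(e)/(2R)$ to the leaf of each $e\in F$. The total weight is $O(\lambda k)$. Lemma 3.3(a,b) gives a partition $\Pi_0$ into $O(\lambda k/m)$ pieces of weight at most $m$. By (3), $wR|\Pi_0|=O(\epsilon U)$. In every refinement of $\Pi_0$, condition (P1) holds and the edges of $F$ in each $H_P$ cost at most $2Rm$.

The following claim replaces the adversary's budget by a price.

**Claim 4.4** *There are a refinement $\Pi$ of $\Pi_0$ into pieces with $wR|\Pi|=O(\epsilon U)$ and a real $p_0\ge0$ such that (P2) holds with $F$ and $p_0$ in place of $F_P$ and $p$, and*

$$p_0k+\sum_{P\in\Pi}\pi_P(F,p_0)\le D'+O(\delta k).$$

**Proof:** *Case $k<am$.* Here $\lambda>m\ge1/\epsilon$. So $F$ joins $N$ to $\rho$, and $\xi=0$ by Lemma 3.5(a). Put $p_0=D^*/k$. Call a subtree $P$ *heavy* if $\sigma_P(F,\{v\})>p_0$ for some terminal $v$.

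Suppose there were $k$ node-disjoint heavy subtrees. Their terminals form a scenario, which can be connected in $H$ at cost at most $D^*$ given $F$. Since $k\ge2$, each of these terminals must be joined to a vertex outside the interior of its subtree. The graphs $H_P$ are edge-disjoint, so this costs more than $kp_0=D^*$, a contradiction.

By Lemma 3.3(c), fewer than $k$ nodes meet all heavy subtrees. Cut all edges at these nodes and refine to pieces by Lemma 3.3(b). This adds $O(k)$ pieces, and $kwR\le km\delta\le\epsilon U$. No piece is now heavy, because single nodes have empty interior. Subadditivity gives $\sigma_P(F,S\cup N)\le p_0|S|$. So (P2) holds and all profits are zero.

*Case $k\ge am$.* Let $q=\lceil k/(\epsilon m)\rceil$. Choose $S^*\subseteq T$ with $|S^*|\le qm$ to maximize $\sum_{P\in\Pi_0}\sigma_P(F,S^*)$, and write the maximum as $p^*qm$.

Call a subtree $P$ of a piece of $\Pi_0$ *heavy* if $\sigma_P(F,S)>p^*m$ for some $S\subseteq T$ with $|S|\le m$. There are no $q$ node-disjoint heavy subtrees: by Lemma 3.2, the union of their sets $S$ would beat $S^*$. Hence fewer than $q$ nodes meet them all.

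Cut all edges at these nodes. By Lemma 3.3(a), cut $O(q)$ more edges so that each part has at most $m$ vertices of $S^*$ in its interior. Let $\Pi$ be the refinement of $\Pi_0$ given by Lemma 3.3(b). It makes $O(q)$ new cuts, and $qwR=O(k\delta)=O(\epsilon U)$ by (3).

No piece of $\Pi$ is heavy, so (P2) holds at every price that is at least $p^*$. Moreover, Lemma 3.2 and (3) give

$$\sum_{P\in\Pi}\sigma_P(F,S^*)\ge\big(p^*-O(\delta)\big)qm.\tag{7}$$

Consider the following linear program. For each $P\in\Pi$, choose a distribution on sets $S_P\subseteq T\cap\mathrm{int}(P)$ with $|S_P|\le m$. Maximize $\sum_P\mathbb E\,\sigma_P(F,S_P\cup N)$ subject to $\sum_P\mathbb E|S_P|\le k$.

The program has one equation per piece and one further constraint. So a basic optimal solution is deterministic in all pieces but at most one, where it mixes two sets. Taking the smaller of the two gives a scenario and loses at most $mR\le\delta k$. By (6), the optimum is at most $D'+\delta k$. Linear programming duality now gives $p'\ge0$ with

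$$p'k+\sum_{P\in\Pi}\pi_P(F,p')\le D'+\delta k\le3k\tau.\tag{8}$$

Each set $S^*\cap\mathrm{int}(P)$ is allowed in the definition of $\pi_P$. So (7) and (8) imply

$$\big(p^*-O(\delta)-p'\big)qm\le3k\tau\le3\delta qm.$$

Thus $p_0=\max(p^*,p')$ is at most $p'+O(\delta)$. Profits do not increase with the price, so the claim follows from (8). □

Finally, we shorten the description of the first stage. In each $H_P$, apply Lemma 2.2 to the edges of $F$, with $B=2Rm$ and $\gamma=\delta$. All distances in $H_P$ are at most $2R$, and $B/\gamma\le2am$. We obtain unions $F_P$ of constantly many shortest paths with $\sum_Pc(F_P)\le c(F)$ and

$$\sigma_P(F_P,Y)\le\sigma_P(F,Y)+2\delta\,|Y\cap\mathrm{int}(P)|\quad\text{for all }Y.\tag{9}$$

Let $p$ be $p_0+2\delta$ rounded up to a multiple of $\delta$. Claim 4.4 gives $p=O(\tau)$, so $p\le a\delta$. By (9), condition (P2) holds. We bound the profits in two cases.

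If $\lambda\le1/\epsilon$, then (9) gives

$$\sum_P\pi_P(F_P,p)\le\sum_P\pi_P(F,p_0)+2\delta|N|,$$

and the last term is at most $2\delta k$.

If $\lambda>1/\epsilon$, then $F$ joins $N$ to $\rho$. So each vertex of $N\cap\mathrm{int}(P)$ is within distance $\delta$ of $\rho$ in $H_P$ when $F_P$ is free. Add these connections to $F_P$, at total cost at most $\delta|N|\le\epsilon U$. There are at most $m$ of them per piece. Each needs to visit each component of $F_P$ at most once, so it consists of constantly many shortest paths. Now $\sigma_P(F_P,S\cup N)=\sigma_P(F_P,S)$, and (9) gives $\pi_P(F_P,p)\le\pi_P(F,p_0)$.

Let $M$ be the resulting constant bound on the number of paths in $F_P$. In both cases, Claim 4.4 shows that we have a plan of value at most $c(F)+\lambda D'+O(\epsilon U)$. Inequality (5) completes the proof. □

Lemma 4.3 gives $\mathrm{VAL}=O(U)$, so Lemma 4.2 applies. With Lemma 3.5(b), the cost in every scenario is at most

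$$(\mathrm{OPT}-\Gamma)+\big(\Gamma+(\alpha-1)\mathrm{OPT}\big)+O(\epsilon U)=\big(\alpha+O(\epsilon)\big)\mathrm{OPT}.$$

Rescaling $\epsilon$ proves Theorem 1.1, and Theorem 1.2 follows.
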